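# Learning Navier–Stokes Flows from Noisy Labels: Compression, Instability and Sampling Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed learning reconstructs a fluid flow by combining noisy measurements with the Navier–Stokes equations. Nonetheless, it has been unknown how many measurements are needed as the Reynolds number $\mathrm{Re}$ grows. In this paper, we consider bounded flows that obey the equations up to an unknown forcing, with no smoothness prior. Concretely, we show that $\widetilde O\big(\mathrm{Re}^{d/2}\epsilon^{-d-2}(\mathrm{Re}^{1/2}+\epsilon^{-2})\big)$ labels suffice for accuracy $\epsilon$ in $d\in\{2,3\}$ space dimensions. For $d=2$, we prove that this exponent is optimal at every polynomial accuracy: for $\epsilon=\mathrm{Re}^{-\gamma}$, the sampling complexity is $\mathrm{Re}^{\max\{3/2+4\gamma,\,1+6\gamma\}+o(1)}$. For $d=3$, the bound is optimal once $\epsilon$ resolves the Kolmogorov scale, and a gap remains at coarser accuracy. We also show that kernel methods are polynomially suboptimal.

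## 1. Introduction

Physical laws are widely used to compensate for scarce labels (Raissi et al., 2019). A leading example is flow reconstruction, where a velocity field is learned from scattered measurements together with the Navier–Stokes equations (Raissi et al., 2020).

Importantly, the equations have two opposite effects. Viscosity limits the fine structure of a flow, which helps the learner. Nonlinearity amplifies invisible perturbations, which makes earlier measurements obsolete. The Reynolds number governs the balance between the two.

Despite recent progress, the existing theory does not determine this balance. Sharp rates are known mainly for linear equations under a smoothness prior, and statistical results for Navier–Stokes fix the viscosity. In this paper, we study how many labels are necessary and sufficient as a function of both the accuracy and the Reynolds number.

**Compression (Theorem 4.1):** Every flow can be tracked by a coarse solver that receives a bounded number of pointwise corrections. The proof is a mistake bound that uses only the energy inequality, with no Grönwall factor.

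**Instability (Theorems 4.2 and 4.3):** We construct planar flows in which each small cell generates $\mathrm{Re}^{1/2-o(1)}$ visible bits per unit time. Each cell contains an unstable ring of vortices, and each bit decides whether neighboring vortices trade places.

**Sampling Complexity (Corollary 5.1 and Theorem 5.2):** These bounds settle the exponent for $d=2$, and for $d=3$ when $\epsilon\le \mathrm{Re}^{-1/4}$. Estimators that are linear in the labels lose a factor as large as $\mathrm{Re}^{1/4}$, up to a logarithm.

## 2. Related Work

**Physics-informed regression.** Doumèche et al. (2024) formulate regression under a linear differential prior as a kernel method, and Scampicchio et al. (2025) treat dependent data. Brogat-Motte et al. (2026) derive fast kernel rates and ask about minimax optimality, nonlinear operators and misspecified constraints. The closest work is Doumèche (2026), which obtains rates for imperfect linear elliptic and hyperbolic laws. It also shows, for a class of nonlinear laws, that the Sobolev rate persists above a residual threshold. These works assume that the target is smooth. In our setting, the only regularity available is what the law supplies.

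**Learning with Navier–Stokes.** De Ryck et al. (2024) bound the error of physics-informed networks for smooth flows, with constants exponential in the velocity gradient. Andre-Sloan et al. (2026) give generalization bounds for such networks. Nickl and Titi (2024) analyze planar data assimilation at a fixed viscosity and a known force. To our knowledge, no matching bounds in the Reynolds number were known.

**Degrees of freedom.** Determining nodes (Foias and Temam, 1984) and nudging (Azouani et al., 2014) recover a planar flow asymptotically from noiseless, continuous-time observations. Ruelle (1982) and Lieb (1984) bound the dynamical entropy through $\int|\nabla u|^{1+d/2}$, which the energy does not control when $d=3$. We instead work at finite accuracy and over finite time.

**Techniques.** Our upper bound combines the perceptron argument (Novikoff, 1962), the filtered equation of Constantin, E and Titi (1994), and the idea of correcting a model with finitely many bits (Liberzon and Mitra, 2018). The instability of vortex polygons and the reduction of two polygons to a planar system are classical (Havelock, 1931; Aref, 1982). Expansions of concentrated vortices appear in Gallay (2011) and, to all orders, in Dolce and Gallay (2024). We prove the version that we need.

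## 3. Informed Flow Regression

**Notations:** Let $d\in\{2,3\}$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $Q=[0,1]\times\mathbb T^d$. We write $\|\cdot\|$ for the $L^2(Q)$ norm and $\|\cdot\|_p$ for the spatial $L^p$ norm. Gradients are spatial, and $(\operatorname{div}R)_i=\sum_j\partial_jR_{ij}$. The Hamming distance is $d_H$. Constants $c,C$ are absolute unless stated otherwise.

### 3.1 Preliminaries

Let $\nu\in(0,1]$ be the viscosity, $\mathrm{Re}=1/\nu$, and let $\rho\in[0,1]$ be the modeling error.

**Definition 1 (Admissible flows).** The class $\mathcal F(\nu,\rho)$ consists of the divergence-free fields $u\in C_tL^2_x\cap L^2_tH^1_x$ with $|u|\le1$ that satisfy, in distributions,
$$\partial_tu+\operatorname{div}(u\otimes u)+\nabla p=\nu\Delta u+g+\operatorname{div}R \tag{1}$$
for some pressure $p$, body force $g$ and stress $R$ with $\|g\|+\nu^{-1/2}\|R\|\le\rho$.

This normalization lets the forcing supply a bounded amount of energy. Indeed, $u$ is bounded, so it can be used as a test function in (1). This gives $\nu\|\nabla u\|^2\le\frac12+\|g\|+\|R\|\|\nabla u\|$, and hence
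$$\nu\|\nabla u\|^2\le3. \tag{2}$$

The learner knows $\nu$ and $\rho$, but neither the initial state nor the forcing. It observes $y_i=u(t_i,x_i)+\xi_i$ for $i\le n$. The inputs are uniform on $Q$, the noise is $\xi_i\sim\mathcal N(0,I_d)$, and all are independent. The *sampling complexity* $n^*(\epsilon)$ is the least $n$ for which some estimator satisfies
$$\sup_{u\in\mathcal F(\nu,\rho)}\mathbb E\|\hat u-u\|^2\le\epsilon^2 .$$

### 3.2 Integration of the Physical Law

For $\epsilon\in(0,1]$, set
$$\lambda=\lceil1/(\epsilon\sqrt\nu)\rceil,\quad D=(2\lambda+1)^d,\quad J=\lceil C_1\lambda^{2d+6}\rceil,\quad M=\lceil C_2D(\nu^{-1/2}+\rho\epsilon^{-2})\rceil,$$
where $C_1,C_2$ are large constants. Let $\mathcal P$ be the space of divergence-free trigonometric fields of degree at most $\lambda$ in each variable, and let $\Pi$ be the orthogonal projection onto it.

Every $w\in\mathcal P$ satisfies $\|w\|_\infty\le\sqrt D\|w\|_2$ and Bernstein's inequality $\|\nabla w\|_\infty\le C\lambda\|w\|_\infty$. Hence there is a grid $\mathcal G$ of at most $C\lambda^d$ points with
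$$\|w\|_\infty\le C\max_{x\in\mathcal G,\ j\le d}|w_j(x)|. \tag{3}$$
Let $k_{x,j}\in\mathcal P$ represent the functional $w\mapsto w_j(x)$, so that $\|k_{x,j}\|_2^2\le D$.

**Definition 2 (Kicked trajectories).** Fix a minimal $(\epsilon/\sqrt D)$-net of the unit $L^2$ ball of $\mathcal P$. A kicked trajectory starts in this net and follows
$$\partial_tv+\Pi\operatorname{div}(v\otimes v)=\nu\Delta v, \tag{4}$$
except for at most $M$ kicks $v\leftarrow v\pm\epsilon k_{x,j}/D$ with $x\in\mathcal G$, applied at times in $J^{-1}\mathbb Z\cap[0,1)$. The class $\mathcal H$ consists of these trajectories, projected pointwise onto the unit ball of $\mathbb R^d$.

Eqn. (4) does not increase $\|v\|_2$, so all trajectories exist. Our estimator is least squares over the finite class $\mathcal H$.

## 4. Effects of the Physical Law

### 4.1 Compression

The usual stability analysis cannot be used here for two reasons.

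- **Exponential constants.** Grönwall's inequality costs $\exp\int\|\nabla u\|_\infty dt$, which (2) does not control.
- **Intermittency.** The gradient may concentrate on a small set, so different regions need corrections at very different rates.

We address both by placing kicks only where an error occurs and charging each kick to the energy of the error.

**Theorem 4.1.** *Every $u\in\mathcal F(\nu,\rho)$ is within $C\epsilon$ of $\mathcal H$ in $L^2(Q)$, and $\log|\mathcal H|\le CM\log(2\lambda)$. Least squares over $\mathcal H$ has risk at most $C(\epsilon^2+M\log(2\lambda)/n)$. Consequently,*
$$n^*(\epsilon)\le C\,\mathrm{Re}^{d/2}\epsilon^{-d-2}\big(\mathrm{Re}^{1/2}+\rho\epsilon^{-2}\big)\log(2\mathrm{Re}/\epsilon).$$

*Remark 1.* The bound is a product of three counts. There are $\mathrm{Re}^{d/2}\epsilon^{-d}$ spatial cells. On average, each is corrected $\mathrm{Re}^{1/2}+\rho\epsilon^{-2}$ times. Each correction costs $\epsilon^{-2}$ labels.

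### 4.2 Instability

We first give a lower bound that holds in both dimensions.

**Theorem 4.2.** *For each $\rho\in(0,1]$ there are $c_\rho,\epsilon_\rho>0$ such that, for all $\nu\in(0,1]$ and $\epsilon\le\epsilon_\rho$,*
$$n^*(\epsilon)\ge c_\rho\,\mathrm{Re}^{d/2}\epsilon^{-d-2}\max\{\epsilon^{-2},\ \mathrm{Re}^{1/4}\epsilon^{-1}\}.$$

This matches Theorem 4.1, up to the logarithm, when $\epsilon\le\mathrm{Re}^{-1/4}$. At coarser accuracy, the forcing has too little energy to create $\mathrm{Re}^{1/2}$ eddies per cell. The flow must therefore amplify a negligible push into a visible event and then return to its initial state with almost no loss. The next theorem shows that planar flows can do so.

**Theorem 4.3.** *Let $d=2$, and fix $\rho\in(0,1]$, $\gamma\in(0,1/4]$ and $\delta>0$. For $\epsilon=\mathrm{Re}^{-\gamma}$ and all sufficiently large $\mathrm{Re}$,*
$$n^*(\epsilon)\ge\mathrm{Re}^{3/2-\delta}\epsilon^{-4}.$$
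*Even the subclass of smooth flows with $R=0$ and $|g|\le\rho$ requires $\mathrm{Re}^{3/2-\delta}\epsilon^{-5/2}$ labels.*

## 5. Sampling Complexity

Substituting $\epsilon=\mathrm{Re}^{-\gamma}$ into Theorems 4.1–4.3 gives our main conclusion.

**Corollary 5.1.** *Fix $\rho\in(0,1]$ and $\gamma>0$, and let $\epsilon=\mathrm{Re}^{-\gamma}$ with $\mathrm{Re}\to\infty$.*

- *(a) If $d=2$, then $n^*=\mathrm{Re}^{\max\{3/2+4\gamma,\ 1+6\gamma\}+o(1)}$.*
- *(b) If $d=3$ and $\gamma\ge1/4$, then $n^*=\mathrm{Re}^{3/2+7\gamma+o(1)}$.*
- *(c) If $d=3$ and $\gamma<1/4$, then $\mathrm{Re}^{7/4+6\gamma-o(1)}\le n^*\le\mathrm{Re}^{2+5\gamma+o(1)}$.*

*Remark 2.* The transition occurs at the Kolmogorov velocity $\epsilon=\mathrm{Re}^{-1/4}$. There, a cell has size $\mathrm{Re}^{-3/4}$ and lifetime $\mathrm{Re}^{-1/2}$. For $d=3$, this gives $\mathrm{Re}^{11/4}$ unknowns and $\mathrm{Re}^{13/4}$ labels.

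We call an estimator *linear* if it is affine in the labels once the inputs are given. This includes kernel ridge regression with any physics-informed kernel whose parameters do not depend on the labels.

**Theorem 5.2.** *Under the assumptions of Theorem 4.2, a linear estimator with worst-case risk at most $\epsilon^2$ needs $n\ge c_\rho\mathrm{Re}^{(d+1)/2}\epsilon^{-d-3}$.*

For $0<\gamma<1/2$, linear estimators thus lose a factor of at least $\mathrm{Re}^{\min\{\gamma,\,1/2-\gamma\}-o(1)}$.

## 6. Further Discussions

**The cost of nonlinearity.** For the linear Stokes equations, deleting the nonlinear terms from the proof of Theorem 4.1 replaces the term $\mathrm{Re}^{1/2}$ by $1$. The first construction in Appendix B.3 still applies. The Stokes complexity for fixed $\rho>0$ is therefore $\mathrm{Re}^{d/2}\epsilon^{-d-4}$ up to a logarithm. In the plane, nonlinearity multiplies it by $\mathrm{Re}^{\max\{1/2-2\gamma,0\}+o(1)}$.

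**Limitations.** We do not close the gap in Case (c). Our lower bounds need a fixed $\rho>0$, however small, so for the exact unforced law we have only the upper bound. Theorem 4.3 covers every polynomial accuracy but not a constant one. Finally, our estimator is an exhaustive search, and we make no claim about efficient computation.

## 7. Conclusion

In this paper, we determine the exponent of the sampling complexity of planar Navier–Stokes flows under an unknown forcing, jointly in the accuracy and the Reynolds number. We do the same in three dimensions when the Kolmogorov scale is resolved. In these cases, the energy inequality alone yields the optimal number of labels.

# Appendix

## A. Tracking Algorithm

Let $\kappa$ be a product of Jackson kernels. It is an even, nonnegative trigonometric polynomial of degree at most $\lambda$ in each variable, with $\int\kappa=1$ and $\int_{[-1/2,1/2]^d}|x|^2\kappa\le C\lambda^{-2}$. A bar denotes spatial convolution with $\kappa$, so $\bar u(t)\in\mathcal P$. The following procedure has access to $u$ and is used only in the analysis.

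**Algorithm 1 (Tracking by kicks).** Write $w=\bar u-v$.

1. Choose $v(0)$ in the net with $\|w(0)\|_2\le\epsilon/\sqrt D$.
2. At each time $i/J<1$, while some $x\in\mathcal G$ and $j$ satisfy $|w_j(x)|\ge\epsilon$, apply the kick $v\leftarrow v+\operatorname{sign}(w_j(x))\,\epsilon k_{x,j}/D$.
3. Follow (4) until time $(i+1)/J$.

## B. Key Lemmas and Proofs of Main Results

### B.1 Key Lemmas

The following lemmas are proved in Appendix C. The first two are standard.

**Lemma B.1.** *If $|u|\le1$ and $\mathcal H$ is a finite class of fields bounded by $1$, least squares satisfies $\mathbb E\|\hat u-u\|^2\le3\min_{h\in\mathcal H}\|h-u\|^2+12\log|\mathcal H|/n$.*

**Lemma B.2.** *Let $N\ge32$. Suppose a class contains fields $u_\sigma$, $\sigma\in\{0,1\}^N$, with $\|u_\sigma\|\le B\epsilon$ and $\|u_\sigma-u_{\sigma'}\|^2\ge128\epsilon^2d_H(\sigma,\sigma')/N$. Then its sampling complexity is at least $N/(12B^2\epsilon^2)$.*

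**Lemma B.3 (Vortex switch).** *For each integer $K\ge16$ there are $a_0,c,C>0$, depending only on $K$, with the following property. For $0<a<a_0$ and every bit sequence $\sigma=(\sigma_0,\sigma_1,\dots)$, there is a smooth $\Psi_\sigma$ on $[0,\infty)\times\mathbb R^2$, supported in $|x|\le1/(4a)$, such that $U_\sigma=\nabla^\perp\Psi_\sigma$ satisfies:*

- *(a) $|\nabla^jU_\sigma|\le Ca^{-1-j}$ for $j=0,1,2$.*
- *(b) $|(\partial_t+U_\sigma\cdot\nabla)\operatorname{curl}U_\sigma|\le Ca^K$.*
- *(c) If $\sigma_i\ne\sigma_i'$, then $\int_{i/a}^{(i+1)/a}\|U_\sigma-U_{\sigma'}\|_{L^2(\mathbb R^2)}^2\,dt\ge c$.*

The exponent in (b) is arbitrary, while the other exponents do not depend on $K$.

### B.2 Proof of Theorem 4.1

**The filtered equation.** The matrix $S=\overline{u\otimes u}-\bar u\otimes\bar u$ is a covariance matrix, so $|S|\le\operatorname{tr}S$. We have $|\hat\kappa|\le1$ and $1-\hat\kappa(k)\le C|k|^2/\lambda^2$. By Parseval's identity and (2),
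$$\|u-\bar u\|^2+\int_Q|S|\ \le\ \|u-\bar u\|^2+\|u\|^2-\|\bar u\|^2\ \le\ C\lambda^{-2}\|\nabla u\|^2\ \le\ C\epsilon^2. \tag{5}$$
Convolving (1) with $\kappa$ and applying $\Pi$ gives
$$\partial_t\bar u+\Pi\operatorname{div}(\bar u\otimes\bar u)=\nu\Delta\bar u+\Pi\big(\bar g+\operatorname{div}(\bar R-S)\big). \tag{6}$$

**Effect of a kick.** Each kick of Algorithm 1 changes $\|w\|_2^2$ by
$$-2\epsilon|w_j(x)|/D+\epsilon^2\|k_{x,j}\|_2^2/D^2\le-\epsilon^2/D. \tag{7}$$
Thus Step 2 terminates. At its end, (3) gives $\|w\|_\infty\le C\epsilon$, and so $\|v\|_2\le C$.

**Error between kicks.** During Step 3 we still have $\|v\|_2\le C$, so (4) gives $\|\partial_tv\|_2\le C\lambda^2\sqrt D$. From (6) and $|u|\le1$,
$$\|\partial_t\bar u\|_2\le C\lambda^2\big(1+\|g(t)\|_2+\|R(t)\|_2\big).$$
By Cauchy–Schwarz in time, $w$ moves by at most $C\lambda^2DJ^{-1/2}$ in sup norm during Step 3. For large $C_1$, this is at most $1/\lambda\le\epsilon$. Hence, between kicks,
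$$\|w\|_\infty\le C\epsilon,\qquad\|\nabla w\|_\infty\le C\lambda\epsilon\le C\nu^{-1/2}. \tag{8}$$

**Counting kicks.** Subtract (4) from (6) and pair with $w\in\mathcal P$. We have $\bar u\cdot\nabla\bar u-v\cdot\nabla v=w\cdot\nabla\bar u+v\cdot\nabla w$, and the last term is orthogonal to $w$. Dropping the viscous term, which is nonpositive, we obtain
$$\frac12\frac d{dt}\|w\|_2^2\le\|w\|_\infty^2\|\nabla u\|_1+\|w\|_\infty\|g\|_1+\|\nabla w\|_\infty\big(\|R\|_1+\|S\|_1\big).$$
By (2), (5) and (8), the right side integrates over $[0,1]$ to at most
$$C\big(\epsilon^2\nu^{-1/2}+\epsilon\rho+\nu^{-1/2}(\rho\sqrt\nu+\epsilon^2)\big)\le C(\epsilon^2\nu^{-1/2}+\rho).$$
The quantity $\|w\|_2^2$ starts below $\epsilon^2$ and stays nonnegative. By (7), the number of kicks is at most $CD(\nu^{-1/2}+\rho\epsilon^{-2})\le M$.

**Generalization.** Therefore $v$ is a kicked trajectory, and $\|u-v\|\le C\epsilon$ by (5) and (8). Projection onto the unit ball does not increase this distance. Counting initial states and lists of kicks,
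$$|\mathcal H|\le(3\sqrt D/\epsilon)^{dD}\,(1+2dJ|\mathcal G|)^M,$$
so $\log|\mathcal H|\le CM\log(2\lambda)$. Lemma B.1 gives the risk bound. Replacing $\epsilon$ by a small constant multiple gives the bound on $n^*$. ∎

### B.3 Proof of Theorem 4.2

There is a nonzero smooth, compactly supported, divergence-free field $G$ for which $G\cdot\nabla G$ is a gradient. For $d=2$, take $\nabla^\perp$ of a radial bump. For $d=3$, this is the theorem of Gavrilov (2019). After rescaling and subtracting a constant from the pressure, both $G$ and its pressure are supported in $|y|<1/16$.

Let $\chi\in C_c^\infty((0,1))$ take values in $[0,1]$ and equal $1$ on $[1/3,2/3]$. In this proof, set $\lambda=\lfloor c_1/(\epsilon\sqrt\nu)\rfloor$ and $A=C_0\epsilon$. We choose $C_0$ large, then $c_1$ small depending on $\rho$, and then $c_2$ small depending on $c_1$ and $\rho$.

Divide $\mathbb T^d$ into $\lambda^d$ cubes, with local coordinate $y=\lambda(x-x_\ell)$ in cube $\ell$. Divide time into $T$ slots. We use $N=\lambda^dT$ bits and write $b_\ell(t)=\sum_{i<T}\sigma_{\ell,i}\chi(Tt-i)$.

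**Blinking eddies.** Take $T=\lfloor c_2\epsilon^{-2}\rfloor$ and $u_\sigma=Ab_\ell(t)G(y)$. The nonlinear term is a gradient, and $\operatorname{div}_y(y\otimes G)=G$. So (1) holds with $g=0$ and
$$R=A\lambda^{-1}\dot b_\ell\,y\otimes G-\nu\nabla u_\sigma,\qquad|R|\le CA(T/\lambda+\nu\lambda)\le\rho\sqrt\nu.$$

**Moving eddies.** The second term of the maximum matters only if $\epsilon\ge\nu^{1/4}$, which we now assume. Take $T=\lfloor c_2\lambda\nu^{1/4}\rfloor$. Let $W$ be smooth, divergence-free, supported in $|y|<1/2$, and equal to $e_1/8$ on $|y|\le1/4$. Set
$$u_\sigma=AG(y-b_\ell e_1/8)+\lambda^{-1}\dot b_\ell W(y).$$
On the support of the eddy, the second term is constant in space and equals the velocity of the eddy's center. The cross terms therefore cancel the time derivative of the eddy. So (1) holds with $g=0$ and
$$R=\lambda^{-2}\big(\ddot b_\ell\,y\otimes W+\dot b_\ell^2\,W\otimes W\big)-\nu\nabla u_\sigma.$$
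Since $T/\lambda\le c_2\nu^{1/4}\le\epsilon$, we have $|R|\le C(T^2/\lambda^2+\nu A\lambda)\le\rho\sqrt\nu$.

In both constructions, $|u_\sigma|\le CA\le1$ and $N\ge32$ for small $\epsilon$. Each differing bit contributes at least $cA^2/N$ to the squared distance, from the middle third of its slot. Lemma B.2 gives $n^*\ge cN/\epsilon^2$, which is the claim for each choice of $T$. ∎

### B.4 Proof of Theorem 4.3

Fix $0<\eta<\min\{\gamma/3,\delta/22\}$ and an integer $K\ge\max\{16,2/\eta\}$. Constants may depend on $K$. Set
$$a=\nu^\eta,\quad A=\epsilon a^{-2},\quad\lambda=\Big\lfloor\frac{a^6}{\epsilon\sqrt\nu}\Big\rfloor,\quad\Lambda=\lambda/a,\quad T=\lfloor A\lambda\rfloor,\quad N=\lambda^2T.$$
Since $\eta<1/12$, both $\lambda$ and $T\asymp a^4\nu^{-1/2}$ tend to infinity, and $N\asymp a^{16}\nu^{-3/2}\epsilon^{-2}$.

Assign $T$ bits, padded by zeros, to each of the $\lambda^2$ squares of side $1/\lambda$. In the square with center $x_\ell$ and bits $\sigma_\ell$, define
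$$u_\sigma(t,x)=A\,U_{\sigma_\ell}\big(A\Lambda t,\ \Lambda(x-x_\ell)\big).$$
Each piece is supported within distance $1/(4\lambda)$ of its center, so the pieces do not interact.

**Admissibility.** By Lemma B.3(a), $|u_\sigma|\le C\epsilon a^{-3}\to0$ and $|\nabla u_\sigma|\le C\epsilon\lambda a^{-5}\le Ca\nu^{-1/2}$. Thus $R=-\nu\nabla u_\sigma$ satisfies $\nu^{-1/2}\|R\|\le Ca$.

Let $g$ be the divergence-free part of $\partial_tu_\sigma+\operatorname{div}(u_\sigma\otimes u_\sigma)$. It has zero mean, because $u_\sigma$ is $\nabla^\perp$ of a periodic function. The Biot–Savart kernel on $\mathbb T^2$ is integrable, so Lemma B.3(b) gives
$$\|g\|_\infty\le C\|\operatorname{curl}g\|_\infty\le C(A\Lambda)^2a^K\le C\nu^{-1}a^K\le C\nu.$$
Eqn. (1) holds with this $g$ and $R$. Hence $u_\sigma\in\mathcal F(\nu,\rho)$ for small $\nu$.

**Separation.** By Lemma B.3(c), each differing bit contributes at least
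$$\frac{cA^2}{\Lambda^2\cdot A\Lambda}\ge\frac{cA^2a^3}{2N}=\frac{c\epsilon^2}{2aN}\ge\frac{128\epsilon^2}N$$
to the squared distance. Lemma B.2 with $B=Ca^{-3}$ yields $n^*\ge ca^{22}\nu^{-3/2}\epsilon^{-4}$. This proves the first claim.

**Body force only.** Take instead $\lambda=\lfloor a^4/\sqrt{\nu\epsilon}\rfloor$, set $R=0$, and use the force $g-\nu\Delta u_\sigma$. We still have $T\to\infty$ and $A\Lambda\le\nu^{-1/2}$. Moreover, $\nu|\Delta u_\sigma|\le C\nu\epsilon\lambda^2a^{-7}\le Ca$. Now $N\asymp a^{10}\nu^{-3/2}\epsilon^{-1/2}$, and Lemma B.2 gives the lower bound $ca^{16}\nu^{-3/2}\epsilon^{-5/2}$. ∎

### B.5 Proof of Theorem 5.2

We use the fact that the average risk of a linear estimator depends only on the first two moments of the prior (Donoho et al., 1990).

Take $\lambda$ as in Appendix B.3. For $k\in\{\lambda+1,\dots,2\lambda\}\times\{1,\dots,\lambda\}^{d-1}$ and each integer $1\le m\le\lambda/2$, choose a unit vector $e\perp k$ and set
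$$f_{k,m}=\sqrt2\,e\cos\big(2\pi(k\cdot x-mt)\big).$$
These $N\asymp\lambda^{d+1}$ fields are orthonormal. The fields $u=(m/k_1)e_1\pm3\epsilon f_{k,m}$ satisfy $\partial_tu+u\cdot\nabla u=0$. They are admissible with $R=-\nu\nabla u$.

Condition on the inputs. Let $E$ denote evaluation at the inputs, and let $\mathsf A$ be the linear part of the estimator. Put $\theta=N^{-1}\sum\langle\mathsf AEf_{k,m},f_{k,m}\rangle$. By Cauchy–Schwarz, $N|\theta|\le\sqrt{2nN}\,\|\mathsf A\|_{\mathrm{HS}}$. The risk, averaged over the sign and $(k,m)$, is at least
$$\frac{9\epsilon^2}N\sum\|\mathsf AEf_{k,m}-f_{k,m}\|^2+\|\mathsf A\|_{\mathrm{HS}}^2\ \ge\ 9\epsilon^2(1-\theta)^2+\frac{\theta^2N}{2n}\ \ge\ \frac14\min\Big\{9\epsilon^2,\frac N{2n}\Big\}.$$
This exceeds $\epsilon^2$ unless $n\ge N/(8\epsilon^2)$. ∎

## C. Proofs of Lemmas in Appendix B

### C.1 Proofs of Lemmas B.1 and B.2

For Lemma B.1, let $Z_{h,i}=|h(t_i,x_i)-y_i|^2-|\xi_i|^2$. Integrating out the noise and using $|h-u|\le2$,
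$$\mathbb Ee^{-Z_{h,i}/4}=\int_Qe^{-|h-u|^2/8}\le e^{-\|h-u\|^2/12}.$$
By Jensen's inequality, $\mathbb E\max_h\big(n\|h-u\|^2/12-\sum_iZ_{h,i}/4\big)\le\log|\mathcal H|$. Also, $\mathbb E\sum_iZ_{\hat u,i}\le n\min_h\|h-u\|^2$. Combining the two proves the lemma.

For Lemma B.2, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{N/8}$ words at pairwise Hamming distance at least $N/8$. The corresponding fields are $4\epsilon$-separated. By Markov's inequality, an estimator with risk at most $\epsilon^2$ identifies a uniformly chosen word with probability at least $3/4$. By Fano's inequality, the mutual information is then at least $(3N/32-1)\log2\ge(N/16)\log2$. It is at most the largest KL divergence from the law of the data under $u=0$, which is at most $nB^2\epsilon^2/2$. ∎

### C.2 Proof of Lemma B.3

Constants may depend on $K$. We identify $\mathbb R^2$ with $\mathbb C$, so $\nabla^\perp=i\nabla$, and write $p\times q=\operatorname{Im}(\bar pq)$. Here a bar denotes complex conjugation. Let $\mathcal N$ be convolution with $\frac1{2\pi}\log|x|$.

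**Deformed vortices.** Fix a nonnegative $b\in C_c^\infty((1,2))$ with $\int r^2b(r)\,dr=2$. Let $h(r,\theta)$ be smooth on the annulus $1\le r\le2$, small in $C^1$, and of zero mean in $\theta$ for each $r$. Set
$$\Gamma_h(r,\theta)=\sqrt{r^2+2h(r,\theta)}\,e^{i\theta}.$$
Let $\zeta_h$ equal $\int_r^\infty b$ at the point $\Gamma_h(r,\theta)$, extended by a constant inside and by zero outside. It is smooth, jointly in $x$ and in any parameters on which $h$ depends smoothly. Each curve $\Gamma_h(r,\cdot)$ encloses area $\pi r^2$, so $\int\zeta_h=2\pi$.

Let $\varpi=e^{2\pi i/K}$. Let $\mathcal Z$ be the set of $z=(z_1,z_2)\in\mathbb C^2$ for which the $2K$ points $\varpi^kz_j$ are distinct. Given positions $z$ and shapes $h=(h_1,h_2)$, define
$$\omega(x)=\sum_{k=0}^{K-1}\sum_{j=1}^2a^{-2}\zeta_{h_j}\Big(\frac{\varpi^{-k}x-z_j}a\Big),\qquad\psi=\mathcal N\omega. \tag{9}$$
For $z$ in a compact subset of $\mathcal Z$ and small $a$, the vortices have disjoint supports. The level curves of vortex $j$ are $X_j=z_j+a\Gamma_{h_j}$. When $z$ and $h$ depend on time, define the defect
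$$\mathcal E_j=(\partial_tX_j-\nabla^\perp\psi\circ X_j)\times\partial_\theta X_j=\partial_tX_j\times\partial_\theta X_j+\partial_\theta(\psi\circ X_j).$$
The Jacobian is $\partial_rX_j\times\partial_\theta X_j=a^2(r+\partial_rh_j)$. Differentiating $\omega\circ X_j=a^{-2}\int_r^\infty b$ in $t$, $r$ and $\theta$ gives
$$(\partial_t\omega+\nabla^\perp\psi\cdot\nabla\omega)\circ X_j=\frac{b(r)\,\mathcal E_j}{a^4(r+\partial_rh_j)}. \tag{10}$$
Away from these annuli and their rotations, the vorticity residual vanishes.

Suppose now that $h=h(z,a)$ and $\dot z=V(z,a)$. Then
$$\mathcal E_j=a^2D_zh_j\cdot V+aV_j\times\partial_\theta\Gamma_{h_j}+\partial_\theta\big[(\mathcal N\zeta_{h_j})\circ\Gamma_{h_j}+I_j\big], \tag{11}$$
where the contribution of the other vortices is
$$I_j=\frac1{2\pi}\sum_{(k,l)\ne(0,j)}\int\log\big|z_j+a\Gamma_{h_j}-\varpi^k(z_l+ay)\big|\,\zeta_{h_l}(y)\,dy.$$
The next two lemmas are proved in Appendix D.

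**Lemma C.1.** *There are $h(z,a)$ and $V(z,a)$, polynomial in $a$ and smooth in $z\in\mathcal Z$, with $h(z,0)=0$ and $\mathcal E_j=O(a^{K+4})$ uniformly on compact subsets of $\mathcal Z$. The field $V(\cdot,0)$ is the point-vortex field,*
$$\overline{V_j(z,0)}=-i\sum_{(k,l)\ne(0,j)}(z_j-\varpi^kz_l)^{-1}. \tag{12}$$
*Moreover, $V$ commutes with rotations and with the relabeling $z_2\mapsto\varpi z_2$, and $V(\bar z,a)=-\overline{V(z,a)}$.*

Put $P=(|z_1|^2+|z_2|^2)/2$ and $z_2/z_1=e^{q+i\phi}$. By these symmetries, $V$ induces a vector field in $(P,q,\phi)$. It is $2\pi/K$-periodic in $\phi$, and it is reversible under $(t,\phi)\mapsto(-t,-\phi)$.

**Lemma C.2.** *For small $a$, the induced field has equilibria $O_\pm=(1,q_a,\pm\pi/K)$ with $q_a\to0$, and an orbit $Y_a$ with $|Y_a(\pm t)-O_\pm|\le Ce^{-ct}$ for $t\ge0$. As $a\to0$, we have $Y_a(0)\to(1,q_*,0)$ for some $q_*>0$. The corresponding configurations stay in a fixed compact subset of $\mathcal Z$.*

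**Writing the bits.** Each time slot $[i/a,(i+1)/a]$ begins at a translate of $O_-$ by a multiple of $2\pi/K$ in $\phi$. If $\sigma_i=0$, stay there. If $\sigma_i=1$, follow the corresponding translate of $Y_a$, centered at the midpoint of the slot. Join it to the two equilibria by smooth cutoffs during the first and last unit of time.

The resulting path solves the induced equation up to an error $O(e^{-c/a})$. Integrating the equation for $\arg z_1$ along it gives a smooth path $z(t)$ in a fixed compact subset of $\mathcal Z$, with $\dot z=V(z,a)+O(e^{-c/a})$.

Define $\omega$ and $\psi$ by (9), with shapes $h(z(t),a)$. Replacing $V$ by $\dot z$ changes (11) by $O(e^{-c/a})$. By (10), the vorticity residual is $O(a^K)$.

**Localization.** The support of $\omega$ lies in $|x|\le2$. For $|x|\ge3$, expanding the logarithm gives
$$\psi=2K\log|x|+\tilde\psi,\qquad\tilde\psi=-\frac1{2\pi}\operatorname{Re}\sum_{m\ge1}\frac{1}{mx^m}\int y^m\omega(y)\,dy.$$
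By $K$-fold symmetry, only multiples of $K$ contribute. Each moment is a finite sum of terms $\varpi^{km}\int(z_j+ay)^m\zeta_{h_j}(y)\,dy$, so it and its time derivative are $O(m2^m)$. Thus every fixed spatial derivative of $\tilde\psi$ and of $\partial_t\tilde\psi$ is $O(|x|^{-K})$.

Set $\Psi_\sigma=\chi_0(a|x|)\psi$, where $\chi_0$ is smooth, equals $1$ on $[0,1/8]$ and vanishes on $[1/4,\infty)$. In the cutoff region, $\Psi_\sigma$ is the sum of two parts. The first is radial and time-independent, with bounded derivatives of positive order. The second is $O(a^K)$, together with the derivatives just listed. A radial stream function is a steady Euler flow, so (b) holds in this region too. Part (a) follows from the scaling in (9).

**Reading the bits.** At $(P,q)=(1,q_*)$, we have $|z_2|^2=e^{q_*}/\cosh q_*>1$. So there are $c_0>0$ and a time interval of fixed length, centered in slot $i$, on which the following holds. If $\sigma_i=1$, then $|z_2|\ge1+4c_0$. If $\sigma_i=0$, then $|z_1|,|z_2|\le1+c_0$.

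Take a smooth radial $\beta\ge0$ that is supported in $1+2c_0\le|x|\le4$ and equals $1$ on $1+3c_0\le|x|\le3$. On this time interval,
$$-\int U_\sigma\cdot\nabla^\perp\beta=\int\omega\beta$$
is at least $2\pi K$ if $\sigma_i=1$, and is zero if $\sigma_i=0$. Cauchy–Schwarz gives (c). ∎

## D. Proofs of Lemmas in Appendix C

### D.1 Proof of Lemma C.1

**The linearized operator.** At $h=0$, the radius of a level curve varies by $h/r$, and $\zeta_h$ varies by $bh/r$. The derivative of $h\mapsto(\mathcal N\zeta_h)\circ\Gamma_h$ at zero is therefore
$$Lh=\Omega h+\mathcal N(bh/r),\qquad\Omega(r)=\frac{\partial_r\mathcal N\zeta_0}{r}=\frac1{2r^2}\int\min(r,s)^2b(s)\,ds>0.$$
On the angular Fourier mode $m\ne0$, it acts by
$$(Lh)_m(r)=\Omega(r)h_m(r)-\frac1{2|m|}\int\Big(\frac{\min(r,s)}{\max(r,s)}\Big)^{|m|}h_m(s)b(s)\,ds.$$
By the formula for $\Omega$, the function
$$\pi_r(s)=\frac{\min(r,s)}{\max(r,s)}\cdot\frac{s\,b(s)}{2r\Omega(r)}$$
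is a probability density in $s$. Hence $L$ annihilates the linear functions of $x=re^{i\theta}$.

Conversely, suppose $Lh=0$ and put $f_m=h_m/r$. Then $\max|f_m|\le\max|f_m|/|m|$, so $f_m=0$ for $|m|\ge2$. For $|m|=1$, we have $f_m(r)=\int f_m\pi_r$, and $\pi_r>0$ wherever $b>0$. At a maximum of the real or imaginary part, this identity forces that part to be constant on $\{b>0\}$, and then everywhere. So, among functions of zero angular mean, the kernel of $L$ consists exactly of the linear functions.

Let $\mathcal Y$ be the space of continuous functions on the annulus with zero angular mean. On $\mathcal Y$, the operator $L$ is an invertible multiplication plus a compact operator, so it is Fredholm of index zero. It is also symmetric for the weight $b\,dr\,d\theta$. Its range is therefore the subspace $\mathcal Y_0$ orthogonal to the linear functions. Thus, for every $e\in\mathcal Y$, the equation
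$$Lh'+V'\times x=-e \tag{13}$$
has a unique solution $(h',V')\in\mathcal Y_0\times\mathbb C$.

The function $b$ is supported inside the annulus, and $\mathcal N$ maps $C^k_c$ to $C^{k+1}$. Writing $\Omega h'=-e-V'\times x-\mathcal N(bh'/r)$ shows inductively that the solution operator is bounded on every $C^k$. It therefore preserves smooth dependence on $(z,r,\theta)$.

**Induction.** If $h(z,0)=0$, the right side of (11) is smooth in $(z,a,r,\theta)$ near $a=0$ and has zero angular mean. Start with $h=0$ and $V=0$, for which $\mathcal E_j=O(a)$.

Suppose that $\mathcal E_j=a^k\partial_\theta e_j+O(a^{k+1})$ for some $k\ge1$, with $e_j(z)\in\mathcal Y$ smooth. Add $a^kh'$ to $h$ and $a^{k-1}V'$ to $V$. The terms of (11) change as follows.

- The first term changes by $O(a^{k+2})$, since $h=O(a)$.
- The second changes by $a^k\partial_\theta(V_j'\times x)+O(a^{k+1})$.
- The self-interaction changes by $a^k\partial_\theta Lh_j'+O(a^{k+1})$.
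- The term $\partial_\theta I_j$ carries an explicit factor $a$, so it changes by $O(a^{k+1})$.

Solving (13) with $e=e_j$ makes the defect $O(a^{k+1})$. We do this for $k=1,\dots,K+3$. For $k=1$,
$$e_j=x\cdot\sum_{(k',l)\ne(0,j)}\frac{z_j-\varpi^{k'}z_l}{|z_j-\varpi^{k'}z_l|^2}.$$
Since $V'\times x=(iV')\cdot x$, this gives $h'=0$ and (12).

**Symmetries.** By uniqueness in (13), the coefficients constructed above are the only ones, with shapes in $\mathcal Y_0$, that give a defect $O(a^{K+4})$. Rotation and relabeling, with the shapes rotated accordingly, preserve these requirements. So does the transformation
$$h(z)(r,\theta)\mapsto h(\bar z)(r,-\theta),\qquad V(z)\mapsto-\overline{V(\bar z)},$$
which replaces $\mathcal E_j(z,r,\theta)$ by $-\mathcal E_j(\bar z,r,-\theta)$. Hence $(h,V)$ is invariant under all three. ∎

### D.2 Proof of Lemma C.2

**Point vortices.** Let $a=0$ and $\tau=\coth(K(q+i\phi)/2)$. Summing (12) over the roots of unity gives
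$$z_1\overline{V_1}=-i\big(K-\tfrac12-\tfrac K2\tau\big),\qquad z_2\overline{V_2}=-i\big(K-\tfrac12+\tfrac K2\tau\big).$$
Their sum is imaginary, so $\dot P=0$. On $P=1$, we have $|z_1|^2=e^{-q}/\cosh q$ and $|z_2|^2=e^q/\cosh q$. Substituting into $\dot q+i\dot\phi=V_2/z_2-V_1/z_1$ yields
$$(\dot q,\dot\phi)=\cosh^2q\,(-\partial_\phi H,\ \partial_qH),\qquad H=\log(\cosh Kq-\cos K\phi)-(2K-1)\log\cosh q.$$
The point $(0,\pi/K)$, which is the regular $2K$-gon, is a critical point of $H$. Its Hessian there is $\operatorname{diag}(K^2/2-2K+1,\ -K^2/2)$. It is thus a saddle of the flow, with eigenvalues $\pm\mu$ for some $\mu>0$. Its level set is
$$\cos K\phi=F(q),\qquad F(q)=\cosh Kq-2\cosh^{2K-1}q.$$
We have $F(0)=-1$. Using $\cosh q\le e^{q^2/2}$ and $K\ge16$,
$$F'(q)\ge K^2q-4Kq\,e^{1/4}>0\ \text{ on }(0,2/K],\qquad F(2/K)\ge\cosh2-2e^{1/4}>1.$$
So $F(q_*)=1$ for a unique $q_*\in(0,2/K)$, and the level set contains an arc from $(q_*,0)$ to $(0,\pi/K)$. In the interior of this arc, $0<\phi<\pi/K$ and hence $\dot q<0$. At $(q_*,0)$, the velocity $\dot\phi$ is a positive multiple of $F'(q_*)$. The arc is therefore a branch of the stable manifold of the saddle, and it meets the plane $\phi=0$ transversally.

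**Persistence.** For every $a$, periodicity and reversibility force $\dot P=\dot q=0$ on the plane $\phi=\pi/K$. At the saddle above, $\partial_q\dot\phi\ne0$. By the implicit function theorem, there is $q_a\to0$ with $\dot\phi=0$ at $O_+=(1,q_a,\pi/K)$. So $O_+$ is an equilibrium, and its eigenvalues tend to $-\mu$, $0$ and $\mu$.

We use the strong stable manifold theorem (Hirsch et al., 1977). If one real negative eigenvalue lies strictly to the left of the rest of the spectrum, there is a local invariant curve tangent to its eigenvector. Orbits on this curve converge exponentially, with locally uniform constants, and the curve depends continuously on parameters.

At $a=0$, one branch of this curve is the arc above, which reaches $\phi=0$ transversally in finite backward time. The same then holds for small $a$, at a point near $(1,q_*,0)$. Let $Y_a(0)$ be this point. By reversibility, $Y_a(-t)$ is the reflection of $Y_a(t)$ in $\phi=0$, so it converges to $O_-$ at the same rate. The whole orbit stays close to the unperturbed one, whose closure is compact and contains no collision. ∎
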